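\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Dm}{D^{\mathrm{m}}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{On the Joint Range of Measured and Quantum $f$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the joint range of a measured $f$-divergence and a quantum
$g$-divergence of hockey-stick type, for every bounded symmetric $g$ and every
symmetric $f$ between the Le Cam and the Hellinger divergence. The range is
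the convex hull of two curves of qubit pairs, and its upper boundary consists
of pure states. For no other $f$ are pure states always extremal. The same
method gives the exact joint range of the capacities of a binary-input quantum
channel under separate and under joint measurements. For power divergences the
role of qubits is taken by an explicit family of unbounded dimension.
\end{abstract}

\section{Divergences before and after a measurement}

\IEEEPARstart{T}{he} best inequalities between two $f$-divergences can be read
off from their joint range. Harremo\"es and Vajda \cite{HV} proved that this
range is generated, through convex combinations, by distributions on two
points. For quantum states the question has a further meaning. A convex
function now gives both a divergence between the states and a smaller one, the
most that a measurement can extract. Their joint range tells how much can be
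lost by measuring. One would like to reduce its computation to qubits. But two
density matrices do not in general split into $2\times2$ blocks, so the
classical extreme point argument is not available.

All spaces are finite-dimensional, logarithms are natural, and $h$ is the
binary entropy. For distributions $P$ and $Q$ put $m_i=(p_i+q_i)/2$ and
$u_i=(p_i-q_i)/(p_i+q_i)$. Then
\[
D_f(P,Q)=\sum_i m_iF(u_i),\qquad F(u)=(1-u)f\Bigl(\frac{1+u}{1-u}\Bigr).
\]
We call $F$ a \emph{symmetric profile} if it is even, convex and continuous on
$[-1,1]$ and $F(0)=0$. These profiles give the bounded $f$-divergences that
are symmetric in $P$ and $Q$.

\begin{example}
Up to normalization, total variation has profile $|u|$, the Le Cam divergence
has profile $u^2$, and the Hellinger divergence has profile $1-\sqrt{1-u^2}$.
The Jensen--Shannon divergence has profile
\begin{equation}
j(u)=\ln2-h\Bigl(\frac{1-u}{2}\Bigr)=\iota(u^2),\qquad
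\iota(v)=\sum_{k\geq1}\frac{v^k}{2k(2k-1)}. \label{jdef}
\end{equation}
\end{example}

An \emph{ensemble} is a pair $(A,B)$ of positive semidefinite matrices with
$\tr(A+B)=1$. A pair of states $(\rho,\sigma)$ is identified with the ensemble
$(\rho/2,\sigma/2)$. We write $M=A+B$ and $\Delta=A-B$. A measurement, that is
a finite family $E_i\geq0$ with $\sum_iE_i=I$, produces the numbers
$m_i=\tr E_iM$ and $u_i=\tr(E_i\Delta)/m_i$. Averages with the weights $m_i$
are denoted by $\E$. The \emph{measured divergence} is
\[
\Dm_F=\sup\E\,F(u),
\]
where the supremum is over all measurements. For $F(u)=u^2$ we denote it by
$L$.

The function $\tau\mapsto\Vert\Delta-\tau M\Vert_1$ is convex and equals
$|\tr\Delta-\tau|$ for $|\tau|\geq1$. Half its second derivative is therefore
a probability measure $\mu$ on $[-1,1]$ with mean $\tr\Delta$, and
\begin{equation}
\tr(a\Delta+bM)_+=\int(au+b)_+\,d\mu(u)\qquad\text{for all real }a,b.
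\label{mu}
\end{equation}
The \emph{quantum divergence} with profile $G$ is $D_G=\int G\,d\mu$. For
pairs of states this is the hockey-stick $f$-divergence of Hirche and
Tomamichel \cite{HT}; see also \cite{HMT}.

\begin{example}
\label{ExHolevo}
Frenkel \cite{Frenkel} proved that the relative entropy
$D(\rho\Vert\sigma)=\tr\rho(\ln\rho-\ln\sigma)$ of two states satisfies, in
the form given in \cite{HT},
\[
D(\rho\Vert\sigma)=\int_1^\infty\Bigl(\frac{\tr(\rho-\gamma\sigma)_+}{\gamma}
+\frac{\tr(\sigma-\gamma\rho)_+}{\gamma^2}\Bigr)d\gamma .
\]
The same identity holds for probability measures. By (\ref{mu}), relative
entropies between states that are nonnegative combinations of $A$ and $B$ may
thus be computed after replacing $M$ by $d\mu$ and $\Delta$ by $u\,d\mu$. In
particular, an ensemble with prior probabilities $(1\pm t)/2$, where
$t=\tr\Delta$, has Holevo information and accessible information
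\begin{equation}
\chi=D_j-j(t),\qquad\Iacc=\Dm_j-j(t). \label{chi}
\end{equation}
\end{example}

\begin{example}
A binary-input channel sends $0$ to $\rho$ and $1$ to $\sigma$. If each output
is measured separately with a fixed measurement, the capacity $C_1$ is the
maximum of $\Iacc$ over the prior. If the outputs are measured jointly, the
capacity $C$ is the maximum of $\chi$ \cite{Holevo98,SW}.
\end{example}

Inequalities with the measured divergence on the smaller side, such as
Holevo's bound $\Iacc\leq\chi$ \cite{Holevo73}, reduce to classical ones by
data processing. This reduction is used systematically in \cite{WKS,Gour}. The
difficulty lies in the opposite direction. There the Holevo information of two
states has been bounded in terms of their trace distance \cite{BH}, their
fidelity \cite{RFZ}, and quantum Le Cam divergences \cite{Liu}. Jain and Nayak
\cite{JN} studied how small $\Iacc$ can be when $\chi$ is given, and obtained
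bounds by passing through the fidelity. Along that route \cite{RFZ} and
\cite{FvdG} give $\Iacc\geq2p\ln2$ for equiprobable states with $\chi=h(p)$,
$p\leq1/2$. This is not sharp, because the two steps have different extremal
pairs. For two pure states $C_1$ and $C$ are known explicitly
\cite{Levitin,Fuchs}.

We shall prove that pure states are extremal among all states. Section
\ref{SecSym} gives the reduction to qubits, together with the exact condition
on $F$ under which pure states form the upper boundary for every $G$. Section
\ref{SecCap} shows that among all binary-input channels with a given $C_1$,
two pure states have the largest $C$. Section \ref{SecPow} treats the power
divergences, for which qubits do not suffice. We do not determine the joint
range of every pair of divergences. In particular the range of $(\Iacc,\chi)$
for a prescribed nonuniform prior remains open.

\section{Joint range of symmetric divergences}
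\label{SecSym}

Throughout this section $F$ and $G$ are symmetric profiles and $F(u)>0$ for
$u\neq0$. Thus $F$ is strictly increasing on $[0,1]$.

\begin{definition}
A point is \emph{$n$-achievable} if it equals $(\Dm_F,D_G)$ for a pair of
states on $\mathbb{C}^n$. The \emph{joint range} is the set of points that are
$n$-achievable for some $n$. The profile $F$ is \emph{intermediate} if
\[
v\mapsto F(\sqrt v)\ \text{ is convex}\qquad\text{and}\qquad
z\mapsto F(\sqrt{1-z^2})\ \text{ is concave}
\]
on $[0,1]$.
\end{definition}

An intermediate profile is a convex function of the Le Cam profile and a
concave function of the Hellinger profile.

\begin{example}
\label{ExInter}
The Le Cam and Hellinger profiles are intermediate, and so is $j$. Indeed,
$\iota$ is convex by (\ref{jdef}). At $z=1/\cosh\theta$ the derivative of
$j(\sqrt{1-z^2})$ is $-\theta/\sinh\theta$, which decreases when $z$
increases.
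\end{example}

For $|t|\leq1$ and $0\leq\tau\leq1$ define
\[
N_t(\tau)=\frac{1-t\tau}{2}\Vert\Delta-\tau M\Vert_1
+\frac{1+t\tau}{2}\Vert\Delta+\tau M\Vert_1 .
\]
Only $t=0$ is needed in this section. There is a positive measure $\nu$ on
$[0,1)$ such that $G(u)=\int(|u|-\tau)_+\,d\nu(\tau)$. Since
$(|u|-\tau)_+=\frac12(|u-\tau|+|u+\tau|)-\tau$, we have
\begin{equation}
D_G=\int\bigl(N_0(\tau)-\tau\bigr)\,d\nu(\tau). \label{layer}
\end{equation}

\begin{lemma}
\label{LemConvex}
We have $\Dm_G\leq D_G$. Both $\Dm_F$ and $D_G$ are affine under weighted
direct sums $(1-w)(A_0,B_0)\oplus w(A_1,B_1)$, so the joint range is convex.
\end{lemma}

\begin{IEEEproof}
The first claim follows from (\ref{layer}) and
$\sum_i|\tr E_i(\Delta\pm\tau M)|\leq\Vert\Delta\pm\tau M\Vert_1$. The trace
norm is additive over blocks, so $D_G$ is affine. A measurement on a direct
sum can be refined by also recording the block, and by convexity this does not
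decrease $\E\,F(u)$. The two blocks can then be optimized separately.
\end{IEEEproof}

We need two families of qubit pairs, indexed by $d\in[0,1]$. The classical
pair $\mathsf{B}_d$ consists of the diagonal states with diagonals
$(\frac{1\pm d}{2},\frac{1\mp d}{2})$. It gives the point $(F(d),G(d))$. The
pure pair $\mathsf{P}_d$ consists of the unit vectors whose entries are the
square roots of these probabilities. Their inner product is $\sqrt{1-d^2}$,
and every pair of pure states is isometric to some $\mathsf{P}_d$. For
$\mathsf{P}_d$ the matrix $\Delta\mp\tau M$ has trace $\mp\tau$ and
determinant $-(1-\tau^2)d^2/4$. Hence
\begin{equation}
N_t(\tau)=\sqrt{\tau^2+(1-\tau^2)d^2}\qquad\text{for }\mathsf{P}_d,
\label{pure}
\end{equation}
and $D_G$ takes the value
\[
\widehat G(d)=\int\Bigl(\sqrt{\tau^2+(1-\tau^2)d^2}-\tau\Bigr)d\nu(\tau).
\]
The function $\widehat G$ is nondecreasing. It is continuous, because the
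integrand is at most $1-\tau$, which has integral $G(1)$.

The two trace norms in $N_t(\tau)$ are attained by two tests, which in general
do not commute. The next lemma replaces them by a single measurement. It uses
the fact that the sum and the difference of two reflections anticommute, a
device familiar from proofs of Tsirelson's bound \cite{Tsirelson}.

\begin{lemma}
\label{LemKey}
For every ensemble and all $|t|\leq1$ and $0\leq\tau\leq1$ there is a
measurement such that
\begin{equation}
N_t(\tau)\leq\E\sqrt{\tau^2(1+tu)^2+(1-\tau^2)u^2}. \label{key}
\end{equation}
Consequently every ensemble satisfies
\begin{equation}
D_G\leq\widehat G(\sqrt L). \label{GL}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose Hermitian matrices $X$ and $Y$ with $X^2=Y^2=I$ such that
$\Vert\Delta-\tau M\Vert_1=\tr(\Delta-\tau M)X$ and
$\Vert\Delta+\tau M\Vert_1=\tr(\Delta+\tau M)Y$. Put $S=(X+Y)/2$ and
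$R=(Y-X)/2$. Then $S^2+R^2=I$ and $SR+RS=0$. Substituting and regrouping, we
get
\begin{align*}
N_t(\tau)&=\tr\Delta S+\tau\tr MR+t\tau\tr\Delta R+t\tau^2\tr MS\\
&=(1-\tau^2)\tr\Delta S+\tau(1+t)\tr A(R+\tau S)+\tau(1-t)\tr B(R-\tau S).
\end{align*}
Both matrices $R\pm\tau S$ have square $I-(1-\tau^2)S^2$, so both are bounded
above by its positive square root. Since $A$ and $B$ are positive,
\[
N_t(\tau)\leq(1-\tau^2)\tr\Delta S
+\tau\tr\Bigl[(M+t\Delta)\sqrt{I-(1-\tau^2)S^2}\Bigr].
\]
Measure $S$, and let $s_i$ be its eigenvalues. The right-hand side equals
\[
\sum_im_i\Bigl((1-\tau^2)u_is_i+\tau(1+tu_i)\sqrt{1-(1-\tau^2)s_i^2}\Bigr).
\]
The Cauchy--Schwarz inequality in $\mathbb{R}^2$, applied to each term, gives
(\ref{key}). For $t=0$, Jensen's inequality turns (\ref{key}) into
$N_0(\tau)\leq\sqrt{\tau^2+(1-\tau^2)L}$. Inserting this in (\ref{layer})
gives (\ref{GL}).
\end{IEEEproof}

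\begin{theorem}
\label{ThmMain}
Let $F$ be intermediate and let $G$ be any symmetric profile. The joint range
of $(\Dm_F,D_G)$ is the convex hull of the two curves
\[
d\mapsto\bigl(F(d),G(d)\bigr)\qquad\text{and}\qquad
d\mapsto\bigl(F(d),\widehat G(d)\bigr),\qquad0\leq d\leq1,
\]
which are traced by $\mathsf{B}_d$ and $\mathsf{P}_d$. The second curve is the
upper boundary of the range. Every point of the range is $4$-achievable.
\end{theorem}

\begin{IEEEproof}
We first show that $\mathsf{P}_d$ has $\Dm_F=F(d)$. Measuring in the standard
basis gives $\mathsf{B}_d$, so $\Dm_F\geq F(d)$. If $\psi_0,\psi_1$ are the
two vectors, then any measurement satisfies
\begin{equation}
\E\sqrt{1-u^2}
=\sum_i\sqrt{\langle\psi_0,E_i\psi_0\rangle\langle\psi_1,E_i\psi_1\rangle}
\geq|\langle\psi_0,\psi_1\rangle|=\sqrt{1-d^2}. \label{affinity}
\end{equation}
The function $z\mapsto F(\sqrt{1-z^2})$ is concave and decreasing, so
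$\E\,F(u)\leq F(d)$. Thus both curves lie in the range, and by Lemma
\ref{LemConvex} so does their convex hull.

Now take any pair of states, and write $\Dm_F=F(d)$ and $D_G=y$. Convexity of
$F(\sqrt v)$ gives $\E\,F(u)\geq F(\sqrt{\E\,u^2})$ for every measurement.
Hence $L\leq d^2$, and (\ref{GL}) gives $y\leq\widehat G(d)$.

Let $K$ be the convex hull of the first curve. For every measurement the point
$(\E\,F(u),\E\,G(u))$ lies in $K$, and $\E\,G(u)\leq y$ by Lemma
\ref{LemConvex}. Since $K$ is compact, it contains a point $(F(d),y')$ with
$y'\leq y$. So $(F(d),y)$ lies on the segment from this point to
$(F(d),\widehat G(d))$.

Both curves pass through the origin, so their union is connected. As in
\cite{HV}, we use that a point in the convex hull of a connected planar set is
a convex combination of two points of the set \cite[Theorem 18]{Eggleston}.
The direct sum of the corresponding qubit pairs has dimension $4$.
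\end{IEEEproof}

For the Hellinger profile the upper boundary also follows from Uhlmann's
theorem \cite{Uhlmann}, which supplies a channel from $\mathsf{P}_d$ to the
given pair. In general no such channel exists. For instance, the distributions
$(v,1-v,0)$ and $(0,1-v,v)$ have $L=v$ and fidelity $1-v$. The pure pair with
$L=v$ has fidelity $\sqrt{1-v}$, and a channel cannot decrease fidelity.

The condition on $F$ cannot be weakened.

\begin{theorem}
\label{ThmConverse}
Suppose that for every symmetric profile $G$ and every pair of states there is
a pair of pure states with the same $\Dm_F$ and at least as large $D_G$. Then
$F$ is intermediate.
\end{theorem}

\begin{IEEEproof}
Let $\Pi(d)\geq F(d)$ be the value of $\Dm_F$ on $\mathsf{P}_d$. Apply the
hypothesis to $\mathsf{B}_d$ and $G(u)=|u|$, for which $\widehat G(d)=d$. It
gives $d'\geq d$ with $F(d)=\Pi(d')\geq F(d')$. Hence $d'=d$ and $\Pi=F$.

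Fix $d_0,d_1,w\in[0,1]$ and put $z_k=\sqrt{1-d_k^2}$. Let $(P,Q)$ be the
classical pair $(1-w)\mathsf{B}_{d_0}\oplus w\mathsf{B}_{d_1}$. It results
from measuring the unit vectors $(\sqrt{p_i})$ and $(\sqrt{q_i})$, whose inner
product is $z=(1-w)z_0+wz_1$. Therefore
\[
F(\sqrt{1-z^2})=\Pi(\sqrt{1-z^2})\geq(1-w)F(d_0)+wF(d_1),
\]
which is the required concavity.

Define $d$ by $F(d)=(1-w)F(d_0)+wF(d_1)$. Apply the hypothesis to
$(1-w)\mathsf{P}_{d_0}\oplus w\mathsf{P}_{d_1}$ and $G(u)=(|u|-\tau)_+$. It
gives $(1-w)\widehat G(d_0)+w\widehat G(d_1)\leq\widehat G(d)$. As $\tau\to1$
we have $\widehat G(c)/(1-\tau)\to c^2$ for each $c$, so
$(1-w)d_0^2+wd_1^2\leq d^2$. Since $F$ is increasing, this is the required
convexity.
\end{IEEEproof}

\section{Joint range of the two capacities}
\label{SecCap}

The Holevo information of pure states is the entropy of their average. Hence
\[
\widehat{\jmath}\,(d)=h\Bigl(\frac{1-\sqrt{1-d^2}}{2}\Bigr)=\ln2-\iota(1-d^2).
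\]

\begin{proposition}
\label{PropGap}
Every ensemble, with any prior, satisfies
\begin{equation}
\iota(L)\leq\Dm_j\leq D_j\leq\ln2-\iota(1-L). \label{sandwich}
\end{equation}
In particular $\chi-\Iacc\leq\ln2-2\iota(1/2)$, which is about $0.2018$ bits.
Equality holds for two equiprobable pure states at an angle of $45^\circ$.
\end{proposition}

\begin{IEEEproof}
The three inequalities in (\ref{sandwich}) are Jensen's inequality, Lemma
\ref{LemConvex} and (\ref{GL}). By (\ref{chi}),
$\chi-\Iacc\leq\ln2-\iota(L)-\iota(1-L)$. The right-hand side is concave and
symmetric about $L=1/2$, and it is attained by $\mathsf{P}_{\sqrt L}$.
\end{IEEEproof}

Fuchs \cite{Fuchs} found this value as the largest gap among pairs of pure
states. The next theorem gives the whole region of capacities. It does not
follow from Theorem \ref{ThmMain}, because the optimal prior of an asymmetric
channel need not be uniform.

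\begin{theorem}
\label{ThmCap}
Consider a binary-input channel with outputs of any dimension, and write
$C_1=\ln2-h(\frac{1-d}{2})$ with $d\in[0,1]$. Then
\begin{equation}
C_1\leq C\leq h\Bigl(\frac{1-\sqrt{1-d^2}}{2}\Bigr). \label{cap}
\end{equation}
Every pair $(C_1,C)$ satisfying (\ref{cap}) occurs, and the upper bound is
attained by two pure states.
\end{theorem}

\begin{IEEEproof}
We have $C_1=\iota(d^2)$, and the lower bound is Holevo's. We prove
$C\leq\widehat{\jmath}\,(d)$ in Steps 1--4.

\emph{Step 1: the case $d^2\geq1/2$.} Apply (\ref{sandwich}) to the ensemble
with the prior that attains $C$. If $L\leq d^2$, then
$C\leq D_j\leq\ln2-\iota(1-d^2)$. If $L>d^2$, then
\[
C-C_1\leq\ln2-\iota(L)-\iota(1-L)\leq\ln2-\iota(d^2)-\iota(1-d^2),
\]
and the conclusion is the same. If $d=0$, then $\rho=\sigma$. From now on
$0<d^2\leq1/2$.

\emph{Step 2: the optimal prior.} Let $M,\Delta,\mu$ refer to
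$(\rho/2,\sigma/2)$, and let $\chi(t)$ be the Holevo information for the prior
$(1\pm t)/2$. By Example \ref{ExHolevo}, $\chi(t)=\int k_t\,d\mu$, where
\[
k_t(u)=\frac{1+t}{2}(1+u)\ln(1+u)+\frac{1-t}{2}(1-u)\ln(1-u)-(1+tu)\ln(1+tu).
\]
We have $k_t(0)=k_t'(0)=0$ and $k_t''(u)=(1-t^2)/((1-u^2)(1+tu))$. Also
$\int(\pm u-\tau)_+\,d\mu=\frac12(\Vert\Delta\mp\tau M\Vert_1-\tau)$. Taylor's
formula with integral remainder gives
\begin{equation}
\chi(t)=\int_0^1\frac{1-t^2}{(1-\tau^2)(1-t^2\tau^2)}
\bigl(N_t(\tau)-\tau\bigr)\,d\tau. \label{chit}
\end{equation}

As for classical channels \cite{MR}, the maximum of $\chi(t)$ is attained at
some $|t|\leq t_0=1-2/e$. To see this, note that
\[
\frac{\partial k_t(u)}{\partial t}=u\ln\frac{g(u)}{1+tu},\qquad
g(u)=\exp\Bigl(\frac12\int_{-1}^1\ln(1+yu)\,dy\Bigr).
\]
The function $g$ is even, and it is concave as a geometric mean of affine
functions. Since $g(0)=1$ and $g(1)=2/e$, we get $1-t_0|u|\leq g(u)\leq1$. So
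$k_t(u)$ is nonincreasing in $t$ for $t>t_0$ and nondecreasing for $t<-t_0$.
We fix $|t|\leq t_0$, so that $t^2<0.07$.

\emph{Step 3: a moment bound.} Every measurement satisfies $\E\,u=0$ and
$\E\,\iota(u^2)\leq C_1=\iota(d^2)$. We claim that
\begin{equation}
\E\,\frac{u^2}{1+su}\leq d^2\Bigl(1+\frac{13}{4}s^2\Bigr)
\qquad\text{for }|s|\leq t_0. \label{moment}
\end{equation}
Put $Z=\E(u^2-d^2)^2$. By (\ref{jdef}), $\iota''\geq1/6$ and
$\iota'(d^2)\leq\iota'(1/2)=\ln(1+\sqrt2)/\sqrt2<5/8$. Taylor's formula gives
$0\geq\iota'(d^2)(\E\,u^2-d^2)+Z/12$, and hence
\[
\E\,u^2+\frac{2}{15}Z\leq d^2 .
\]
Because $\E\,u=0$,
\begin{align*}
\E\,\frac{u^2}{1+su}
&=\E\,u^2-s\,\E\bigl[u(u^2-d^2)\bigr]+s^2\,\E\,\frac{u^4}{1+su}\\
&\leq\E\,u^2+\Bigl(\frac{2}{15}Z+\frac{15}{8}s^2\,\E\,u^2\Bigr)
+\frac{e}{2}s^2\,\E\,u^2 .
\end{align*}
Since $15/8+e/2<13/4$, this proves (\ref{moment}).

\emph{Step 4: comparison with pure states.} Fix $\tau$, take the measurement
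of Lemma \ref{LemKey}, and put $s=t\tau^2$. We use $\E(1+su)=1$, the
Cauchy--Schwarz inequality, and the identity
\[
\frac{(1+tu)^2}{1+su}=1+(2t-s)u+\frac{(t-s)^2u^2}{1+su}.
\]
They give
\[
N_t(\tau)^2\leq\E\,\frac{\tau^2(1+tu)^2+(1-\tau^2)u^2}{1+su}
=\tau^2+(1-\tau^2)\bigl(1+t^2\tau^2(1-\tau^2)\bigr)\,\E\,\frac{u^2}{1+su}.
\]
By (\ref{moment}) and $13t^2/4<1/4$,
\begin{equation}
N_t(\tau)^2\leq\tau^2+(1-\tau^2)\,d^2\bigl(1+t^2p(\tau)\bigr),\qquad
p(\tau)=\frac54\tau^2+2\tau^4. \label{Nbound}
\end{equation}

Put $c^2=d^2/(1-t^2)<1$ and $n(\tau)=\sqrt{\tau^2+(1-\tau^2)c^2}$. With the
prior $(1\pm t)/2$, the average state of $\mathsf{P}_c$ has determinant
$(1-t^2)c^2/4=d^2/4$. Its Holevo information is therefore
$\widehat{\jmath}\,(d)$. By (\ref{pure}), this number is the integral
(\ref{chit}) with $n$ in place of $N_t$. Now (\ref{Nbound}), the inequality
$c^2\geq d^2(1+t^2)$ and concavity of the square root give
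\[
N_t(\tau)-n(\tau)\leq\frac{(1-\tau^2)\,d^2t^2\,(p(\tau)-1)}{2n(\tau)}.
\]
Hence
\[
\chi(t)-\widehat{\jmath}\,(d)
\leq\frac{d^2t^2(1-t^2)}{2}\int_0^1\frac{p(\tau)-1}{1-t^2\tau^2}\,
\frac{d\tau}{n(\tau)}
\leq\frac{d^2t^2}{2}\int_0^1\bigl(p(\tau)-(1-t^2)\bigr)\frac{d\tau}{n(\tau)}.
\]
The function $p$ increases, $1/n$ decreases, and
$\int_0^1p=49/60<0.93<1-t^2$. By Chebyshev's integral inequality the last
integral is negative. This proves (\ref{cap}).

\emph{Step 5: attainment.} The function $H(z)=\ln2-j(\sqrt{1-z^2})$ is
increasing, and it is convex by Example \ref{ExInter}. Give $\mathsf{P}_d$ the
prior $(1\pm t)/2$, and put $y=\sqrt{1-t^2}$ and $z=\sqrt{1-d^2}$. As in
(\ref{affinity}), every measurement has $\E\sqrt{1-u^2}\geq yz$. Thus
\[
\Iacc\leq H(y)-H(yz)\leq H(1)-H(z)=j(d).
\]
So $\Iacc$ is largest at $t=0$, where it equals $j(d)$, both for
$\mathsf{P}_d$ and for $\mathsf{B}_d$. By symmetry and concavity $\chi$ is
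also largest at $t=0$. By Lemma \ref{LemConvex} the channel
$(1-w)\mathsf{B}_d\oplus w\mathsf{P}_d$ has $C_1=j(d)$ and
$C=(1-w)j(d)+w\,\widehat{\jmath}\,(d)$.
\end{IEEEproof}

For weak channels (\ref{cap}) reads $C\leq(\frac12+o(1))\,C_1\ln(1/C_1)$.

\section{Power divergences}
\label{SecPow}

The power divergence $D_\alpha$ is generated by
$\phi_\alpha(x)=(x^\alpha-\alpha(x-1)-1)/(\alpha(\alpha-1))$. Here and below
the case $\alpha=1$ is understood as a limit. We write $\Dm_\alpha$ for the
supremum of $D_\alpha$ over measurements. We assume $\alpha>1/2$. Orders below
$1/2$ follow by exchanging the states, and the order $1/2$ is the Hellinger
case. Put
\[
a(x)=\frac{x^{\alpha-1}-1}{\alpha-1},\qquad b(x)=\frac{x^\alpha-1}{\alpha},
\qquad\ell(x,y)=\frac{a(x)-a(y)}{b(x)-b(y)},\qquad\ell(x,x)=\frac1x .
\]
The partial derivatives of $q\,\phi_\alpha(p/q)$ with respect to $p$ and $q$
are $a(p/q)$ and $-b(p/q)$. Berta, Fawzi and Tomamichel
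\cite[Lemmas 1 and 3, Theorems 2 and 4]{BFT} proved that measurements in
orthonormal bases suffice for $\Dm_\alpha$, and that
\begin{equation}
\Dm_\alpha(\rho,\sigma)=\sup_{X>0}\ \tr\rho\,a(X)-\tr\sigma\,b(X).
\label{var}
\end{equation}

\begin{definition}
Let $P,Q$ be distributions with all $q_i>0$, and put $x_i=p_i/q_i$. The
\emph{L\"owner pair} of $(P,Q)$ consists of the pure state with vector
$\psi=(\sqrt{p_i})$ and the matrix $\Lambda$ with $\Lambda_{ii}=q_i$ and
\[
\Lambda_{ik}=\sqrt{p_ip_k}\;\ell(x_i,x_k)\qquad(i\neq k).
\]
This entry is $0$ if $p_ip_k=0$.
\end{definition}

With $\gamma=1-1/\alpha\in(-1,1)$ we have the standard representation
\begin{equation}
\ell(x,y)=\frac{\sin\pi\gamma}{\pi\gamma}
\int_0^\infty\frac{r^\gamma\,dr}{(x^\alpha+r)(y^\alpha+r)}. \label{gram}
\end{equation}
So $\Lambda$ is a state. The functions $r\mapsto1/(x^\alpha+r)$ are linearly
independent for distinct $x$. It follows that $\psi$ lies in the support of
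$\Lambda$, and that $\Lambda>0$ when the $x_i$ are distinct.

Fang, Fawzi and Fawzi \cite{FFF} showed that $\rho$ can be purified, and
$\sigma$ extended, without changing $\Dm_\alpha$. The next theorem is an
explicit form of that statement, in which the dominating pair depends only on
the classical outcome. Stationarity conditions like those in the proof are
also studied in \cite{Salazar}.

\begin{theorem}
\label{ThmLoewner}
The L\"owner pair of $(P,Q)$ has $\Dm_\alpha=D_\alpha(P,Q)$. Conversely, let
$\supp\rho\subseteq\supp\sigma$. Then $(\rho,\sigma)$ is the image under a
channel of the L\"owner pair of the outcome $(P,Q)$ of an optimal measurement.

Hence, among such pairs with a given value of $\Dm_\alpha$, any quantum
divergence that does not increase under channels has the same infimum as over
classical pairs and the same supremum as over L\"owner pairs.
\end{theorem}

\begin{IEEEproof}
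Measuring the L\"owner pair in the standard basis gives $(P,Q)$, so
$\Dm_\alpha\geq D_\alpha(P,Q)$. For the reverse inequality use the variable
$W=b(X)>-I/\alpha$ in (\ref{var}). The function $a\circ b^{-1}$ is operator
concave, so the objective is concave in $W$. At $X=\diag(y_i)$ its gradient
has entries $\ell(y_i,y_k)\rho_{ik}-\sigma_{ik}$ \cite[Chapter V]{Bhatia}.
Take $y_i=x_i$ if $p_i>0$ and $y_i=\varepsilon$ otherwise. For the L\"owner
pair the gradient vanishes, except for the diagonal entries $-q_i$ at the
indices with $p_i=0$. By concavity the supremum exceeds the value at this $X$
by at most $\varepsilon^\alpha/\alpha$. That value tends to $D_\alpha(P,Q)$ as
$\varepsilon\to0$.

For the converse we restrict to the support of $\sigma$. By compactness there
is an optimal orthonormal basis. Put $p_i=\rho_{ii}$ and $q_i=\sigma_{ii}$. On
the span of the basis vectors with $p_i=0$ we may take $\sigma$ diagonal. We
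claim that, for $i\neq k$,
\begin{equation}
\sigma_{ik}=\ell(x_i,x_k)\rho_{ik}\ \text{ if }p_ip_k>0,\qquad
\sigma_{ik}=0\ \text{ if }p_ip_k=0. \label{stationary}
\end{equation}
Rotate the basis vectors $i$ and $k$ by an angle $\varepsilon$ with a phase
$\zeta$. Up to $O(\varepsilon^2)$, this adds
$2\varepsilon\operatorname{Re}(\zeta\rho_{ik})$ to $p_i$ and
$2\varepsilon\operatorname{Re}(\zeta\sigma_{ik})$ to $q_i$. It preserves
$p_i+p_k$ and $q_i+q_k$. There are three cases.
\begin{enumerate}
\item If $p_ip_k>0$ and $x_i\neq x_k$, the derivative in $\varepsilon$ must
vanish for every $\zeta$. This gives
$(a(x_i)-a(x_k))\rho_{ik}=(b(x_i)-b(x_k))\sigma_{ik}$.
\item If $x_i=x_k>0$ and $\rho_{ik}\neq x_i\sigma_{ik}$, a rotation makes the
two ratios different. By strict convexity it increases $D_\alpha$, which is
impossible.
\item If $p_i=0<p_k$, then $\rho_{ik}=0$ and $p_i$ becomes
$O(\varepsilon^2)$. Since $\alpha>1/2$, we have
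$\phi_\alpha(x)=-b(0)+o(\sqrt x)$. So the derivative exists, and its vanishing
gives $(b(x_k)-b(0))\sigma_{ik}=0$.
\end{enumerate}
This proves (\ref{stationary}). Let $T_{ik}=\rho_{ik}/\sqrt{p_ip_k}$ if
$p_ip_k>0$, and $T_{ik}=\delta_{ik}$ otherwise. The matrix $T$ is positive
semidefinite with unit diagonal, so entrywise multiplication by $T$ is a
channel. By (\ref{stationary}) it maps the L\"owner pair to $(\rho,\sigma)$.

Thus $(\rho,\sigma)$ is an image of the L\"owner pair, $(P,Q)$ is an image of
$(\rho,\sigma)$, and all three pairs have the same $\Dm_\alpha$. The last
claim follows.
\end{IEEEproof}

\section{Examples}

The first two examples apply Theorem \ref{ThmMain}. The last two apply Theorem
\ref{ThmLoewner} and show that a reduction to qubits cannot hold for all pairs
of divergences.

\subsection{Accessible information and Holevo information}

Take $F=G=j$. For two equiprobable states write $\chi=h(p)$ with $p\leq1/2$.
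The pure pair with this value of $\chi$ has $d=2\sqrt{p(1-p)}$. The joint
range is therefore
\[
\ln2-h\Bigl(\frac12-\sqrt{p(1-p)}\Bigr)\leq\Iacc\leq h(p).
\]
For the uniform prior this is the optimal answer to the question studied in
\cite{JN}.

\subsection{Two quantum Fisher informations}

Take $F(u)=G(u)=u^2$ and consider the segment of states $M+t\Delta$,
$|t|\leq1$. Then $L$ is the largest Fisher information at $t=0$ that a
measurement can produce. This is the Fisher information of the symmetric
logarithmic derivative \cite{BC}. By Example \ref{ExHolevo},
$D(M+t\Delta\Vert M)=\int(1+tu)\ln(1+tu)\,d\mu$. Its second derivative at
$t=0$ is the Kubo--Mori information $J$, so $J=D_G$. Here $d\nu=2\,d\tau$, and
the joint range is
\[
L\leq J\leq\frac{L}{\sqrt{1-L}}\artanh\sqrt{1-L},\qquad0\leq L\leq1,
\]
with the endpoint values taken as limits.

\subsection{Measured and quantum information divergence}

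For $\alpha=1$ the upper boundary is not attained in any finite dimension. In
particular no direct sum of qubit pairs attains it.

\begin{proposition}
For every pair of states with $0<\Dm_1<\infty$ there is a pair with the same
$\Dm_1$ and strictly larger relative entropy.
\end{proposition}

\begin{IEEEproof}
Finiteness implies $\supp\rho\subseteq\supp\sigma$. By Theorem
\ref{ThmLoewner} we may start from the L\"owner pair of some $(P,Q)$. Let
$\kappa_x(r)=1/(x+r)$, regarded as an element of $L^2(0,\infty)$. By
(\ref{gram}), $\ell(x,y)=\langle\kappa_x,\kappa_y\rangle$. For $s>0$ put
\[
J_s(\xi)=\sum_{p_i>0}p_i\bigl(1-\langle\kappa_{x_i},\xi\rangle\bigr)^2
+s\Vert\xi\Vert^2 .
\]
The minimum of this quadratic function is
$V(s)=s\langle\psi,(\Lambda+s)^{-1}\psi\rangle$. So the relative entropy is
\begin{equation}
D=-\langle\psi,(\ln\Lambda)\psi\rangle
=\int_0^\infty\Bigl(V(s)-\frac{s}{1+s}\Bigr)\frac{ds}{s}. \label{resolvent}
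\end{equation}
By linear independence there is a $\xi_0$ with
$\langle\kappa_{x_i},\xi_0\rangle=1$ whenever $p_i>0$. Thus
$V(s)\leq s\Vert\xi_0\Vert^2$, and the minimizer $\xi_s$ satisfies
$\Vert\xi_s\Vert\leq\Vert\xi_0\Vert$.

Since $\Vert\kappa_y\Vert^2=1/y$, we can choose $y$ with $\ln y>D_1(P,Q)$ and
$\Vert\kappa_y\Vert(\Vert\xi_0\Vert+1)\leq1/2$. By continuity there is a
$c\in(0,1)$ such that $P'=(c,1-c)$ and $Q'=(c/y,1-c/y)$ satisfy
$D_1(P',Q')=D_1(P,Q)$. Primes will refer to this pair. As above,
$V'(s)\leq Ks$ for some $K$.

For $\delta\leq1/2$ consider the L\"owner pair of
$(1-\delta)(P,Q)\oplus\delta(P',Q')$. Its measured divergence is unchanged,
and its function $V_\delta(s)$ is the minimum of $(1-\delta)J_s+\delta J_s'$.
In particular $V_\delta\geq(1-\delta)V+\delta V'$. If
$\Vert\xi-\xi_s\Vert\geq1$, then $J_s(\xi)\geq V(s)+s$. Otherwise
$|\langle\kappa_y,\xi\rangle|\leq1/2$, and then $J_s'(\xi)\geq c/4$. So for
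$\delta\leq s\leq s_0=c/(8K)$,
\[
V_\delta(s)\geq(1-\delta)V(s)+\frac{\delta c}{4}
\geq(1-\delta)V(s)+\delta V'(s)+\frac{\delta c}{8}.
\]
By (\ref{resolvent}),
$D_\delta\geq(1-\delta)D+\delta D'+\frac{\delta c}{8}\ln(s_0/\delta)$. This
exceeds $D$ when $\delta$ is small.
\end{IEEEproof}

\subsection{Measured and sandwiched R\'enyi divergences}

Let $\alpha>1$. The measured and the sandwiched R\'enyi divergence are
$(\alpha-1)^{-1}$ times the logarithms of
\[
\mathcal{Q}^{\mathrm{m}}=1+\alpha(\alpha-1)\Dm_\alpha\qquad\text{and}\qquad
\widetilde{\mathcal{Q}}
=\tr\bigl(\sigma^{-\gamma/2}\rho\,\sigma^{-\gamma/2}\bigr)^\alpha,
\]
and $\mathcal{Q}^{\mathrm{m}}\leq\widetilde{\mathcal{Q}}$ \cite{BFT}. We show
that there is no further constraint between them when $\rho\neq\sigma$.

Fix $\eta>0$ and $n\geq1$. For $i=1,\ldots,n$ put $x_i=r^i$,
$p_i=cx_i^{1-\alpha}$ and $q_i=cx_i^{-\alpha}$. Give the remaining mass to an
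outcome $0$. Then
$\sum_ip_i^\alpha q_i^{1-\alpha}=nc+p_0^\alpha q_0^{1-\alpha}$, and
$p_0,q_0\to1$ as $r\to\infty$. For large $r$ we can therefore choose
$c=c(r)\to\eta/n$ so that the L\"owner pair has
$\mathcal{Q}^{\mathrm{m}}=1+\eta$.

For $i\neq k$ we have
$\Lambda_{ik}/\sqrt{q_iq_k}=\sqrt{x_ix_k}\,\ell(x_i,x_k)\to0$ as
$r\to\infty$. Hence $\Lambda\leq2\diag(q_i)$ for large $r$. The function
$x^{-\gamma}$ is operator decreasing, so
\[
\widetilde{\mathcal{Q}}=\langle\psi,\Lambda^{-\gamma}\psi\rangle^\alpha
\geq2^{1-\alpha}\Bigl(\sum_{i=1}^np_iq_i^{-\gamma}\Bigr)^\alpha
=2^{1-\alpha}n^\alpha c\longrightarrow2^{1-\alpha}n^{\alpha-1}\eta .
\]
This is unbounded in $n$. Now multiply the off-diagonal entries of both states
by a factor in $[0,1]$. This leaves $\mathcal{Q}^{\mathrm{m}}$ fixed and moves
$\widetilde{\mathcal{Q}}$ continuously down to $1+\eta$. The finite part of
the joint range of the two R\'enyi divergences thus consists of $(0,0)$ and
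all points $(x,y)$ with $0<x\leq y$.

\end{document}
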